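# The Duality Gap between Fixed and Adaptive Importance Sampling for Well-Conditioned Monotone Root Finding

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Jiang, Lam and Fu (2021) justify adaptive importance sampling for stochastic root finding by a weak duality: the worst-case asymptotic variance of a sampler tuned to the root is at most that of any fixed sampler. We determine how large this gap can be for monotone sample functions with a Lipschitz, well-conditioned mean. We weight the residual of the equation and measure error by the trace of the asymptotic covariance. Suppose that a continuous black-box family of samplers gives variance at most $\sigma^2$ wherever the root lies in $\mathbb R^d$, and that the root is known to lie in a ball of radius $\rho\sigma$ with $\rho\ge1$. Then one fixed mixture of these samplers and the original distribution has worst-case variance at most
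$$C\sigma^2\,\rho^{d/(d+1)}\Big(1+\frac{d}{\log(2d\rho)}\Big)^{2/3},$$
where $C$ depends only on the condition number. For every $d$ and $\rho\ge1$, we construct smooth convex stochastic programs on which no fixed sampler improves this order. In particular, the largest gap at $\rho=1$ has order $(d/\log d)^{2/3}$.

## 1. Introduction

In stochastic root finding, one solves $\mathbb E[F(X,\theta)]=c$ for $\theta\in\mathbb R^d$ using simulated copies of $X$. When the noise comes mostly from rare outcomes, importance sampling (IS) can greatly reduce the error. The outcomes that matter depend on the root, however, and so does the right sampler.

He et al. (2021) start from a black box that supplies a good sampler for each given $\theta$, and they call it at the current estimate of the root. They prove that the resulting estimator has the asymptotic variance of the sampler belonging to the true root. Their Theorem 1 explains the benefit. With a variance-minimizing black box, adaptation attains the maximum over roots of the minimum variance over samplers. A fixed sampler attains at best the minimum of the maximum. They observe that the difference may be very large when little is known about the root, but they give no bound on its size.

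Our goal is to find the largest possible ratio of the two sides. This tells us how far the weak duality can be strengthened and how much adaptation can gain. Without structure, the ratio is unbounded. We therefore assume that $F(x,\cdot)$ is monotone, as it is in convex stochastic optimization, and that its mean is Lipschitz and well conditioned. We also require the black box to be continuous and to have a uniform variance bound on all of $\mathbb R^d$.

Let $\sigma^2$ be that bound, let the root lie in a ball of radius $R\ge\sigma$, and put $\rho=R/\sigma$. We allow the fixed sampler to be a mixture. For the residual-weighted estimator and the trace criterion of Section 3, the largest ratio of the best fixed worst-case variance to $\sigma^2$ has order
$$\Gamma(d,\rho)=\rho^{d/(d+1)}\Big(1+\frac{d}{\log(2d\rho)}\Big)^{2/3}.\tag{1}$$
The constants depend on neither $d$ nor $\rho$. Thus the largest gain has order $\sqrt\rho$ in one dimension, and it is sublinear in $\rho$ in every fixed dimension. In high dimension, it has order $(d/\log d)^{2/3}$ already at $R=\sigma$.

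The exponent $2/3$ comes from balancing two effects. Take $R=1$. A monotone field that has size much larger than $\sqrt{dk}$ at a point of the unit ball, and is moderate at most distant points, must have a radial component of order at least $k$ there. That component remains visible at a random signed sum of $k$ candidate roots, so the sampler for the sum serves $k$ candidates at once. Small values of the field then cost a factor $\sqrt{dk}$, and large values cost $d/k$. The two agree at $k=d^{1/3}$. Our main example realizes both effects together.

Section 2 reviews related work, and Section 3 formulates the problem. Section 4 states the upper and lower bounds. Section 5 gives the examples, and Section 6 concludes. The proofs are in the Appendices.

## 2. Related Work

The closest work is He et al. (2021), whose black-box model and minimax comparison we use. Adaptive IS for quantiles was studied earlier by Bardou et al. (2009) and Egloff and Leippold (2010). Deo and Murthy (2023) review its use in minimizing tail risks. Aolaritei et al. (2025) attain the oracle variance for convex programs with linear constraints, without a given map from decisions to samplers. These works analyze adaptive procedures. To our knowledge, the largest gap to the best fixed sampler has not been determined for monotone problems.

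For stochastic gradient methods, Zhao and Zhang (2015) and Needell et al. (2016) obtain fixed samplers from Lipschitz or smoothness constants. Stich et al. (2017) adapt the sampler using bounds on the gradients.

There is also a literature on using one sampler for many integrals. For scalar integrands in an $n$-dimensional linear space, the change of density of Lewis (1978) loses at most a factor $n$ in second moment. Langberg and Schulman (2010) bound the loss by the integral of a normalized envelope, the total sensitivity. Glasserman and Juneja (2008) use mixtures of exponential twists to estimate a range of tail probabilities. Our integrands need not span a finite-dimensional space, and our high-dimensional bound does not pass through their envelope.

Several of our tools have earlier sources. Mixing in the original distribution is the defensive sampling of Hesterberg (1995) and Owen and Zhou (2000). The separation argument that produces one density follows the pattern of Maurey (1974). The estimate behind the exponent $d/(d+1)$ is a version of the $L^\infty$ bounds for monotone maps in optimal transport (Bouchitté et al. 2007, Goldman and Otto 2020). Convex losses built on nearly orthogonal vectors appear in Feldman (2016). The new steps are the inequality with exponent $2/3$ and the example that matches it.

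## 3. Problem Setting and Motivation

Let $X\sim P$. Let $F(x,\theta)\in\mathbb R^d$ be jointly measurable and integrable for every $\theta\in\mathbb R^d$. Write
$$f(\theta)=\mathbb E[F(X,\theta)],\qquad G(x,\theta)=F(x,\theta)-f(\theta),$$
and let $J$ be the Jacobian of $f$. Expectations involving $X$ are under $P$. We denote the Euclidean norm by $|\cdot|$ and its closed unit ball by $B$. The symbols $C$ and $c_0$ denote positive absolute constants that may change from line to line.

We consider the equations $f(\theta)=c$ whose roots lie in $\Theta=RB$. Given samples $X_i$ with likelihood ratios $\ell_i$, sample average approximation solves
$$\sum_{i=1}^n\big(F(X_i,\theta)-c\big)\ell_i=0.\tag{2}$$
This is the estimator of He et al. (2021) applied to the residual $F-c$. Their scalar duality is written for weights applied to $F$ alone. The two conventions agree at $c=0$, and (2) is unchanged when the same constant is added to $F$ and $c$. We return to this choice in Section 5.3.

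For a sampler $Q$, let $q$ be the density of its absolutely continuous part with respect to $P$. When the root is $\theta$, the trace of the usual asymptotic covariance matrix of (2) is
$$V(Q,\theta)=\mathbb E\left[\frac{|J(\theta)^{-1}G(X,\theta)|^2}{q(X)}\right].$$
Here $0/0=0$ and $a/0=\infty$ for $a>0$. Our theorems are statements about $V$.

For a class $\mathcal Q$ of samplers, the weak duality reads
$$\sup_{\theta\in\Theta}\inf_{Q\in\mathcal Q}V(Q,\theta)\ \le\ \inf_{Q\in\mathcal Q}\sup_{\theta\in\Theta}V(Q,\theta).\tag{3}$$
As in He et al. (2021), the fixed sampler must serve all values of $c$. Equivalently, $c$ is an unknown offset in the simulated residual. A deterministic schedule of samplers gives no further improvement, because $V$ is convex in $Q$: the average variance of the schedule is at least the variance of its mixture.

## 4. The Size of the Duality Gap

### 4.1. Upper Bound

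Our first assumption concerns the equation. It permits discontinuous sample functions, such as subgradients of convex losses, and fields that are not gradients.

**Assumption 1.** For all $x,\theta,\theta'$,
$$\langle F(x,\theta)-F(x,\theta'),\theta-\theta'\rangle\ge0.$$
The mean $f$ is $L$-Lipschitz on $\mathbb R^d$. It is differentiable on $\Theta$, with $\|J(\theta)^{-1}\|\le\kappa/L$ there.

The second assumption concerns the black box. Let $Q_\theta$ be the sampler that it returns at $\theta$, and let $q_\theta$ be the corresponding density.

**Assumption 2.** The map $\theta\mapsto Q_\theta$ is continuous in total variation, and
$$\mathbb E\big[|G(X,\theta)|^2/q_\theta(X)\big]\le L^2\sigma^2\qquad\text{for every }\theta\in\mathbb R^d.$$

Since $\|J\|\le L$, the displayed bound holds wherever $V(Q_\theta,\theta)\le\sigma^2$.

The main step is a deterministic reverse Hölder inequality. It bounds the second moment of a field on the unit ball by its first moment under another measure. That measure is the same for all fields.

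**Proposition 1 (Reverse Hölder inequality).** *Let $0<\sigma\le1$ and let $\mu$ be a probability measure on $B$. There is a probability measure $\nu$ on $\mathbb R^d$, depending only on $\mu$, $d$ and $\sigma$, with the following property. For every Borel map $G:\mathbb R^d\to\mathbb R^d$ such that $\theta\mapsto\theta+G(\theta)$ is monotone,*
$$\int|G|^2\,d\mu\le C\,\Gamma(d,1/\sigma)\,(\sigma v+v^2),\qquad v=\int|G|\,d\nu.\tag{4}$$
*Moreover, $\int\log(1+|\theta|)\,d\nu\le C_d$, where $C_d$ depends only on $d$.*

For a probability measure $\nu$ on $\mathbb R^d$, define the fixed sampler
$$Q^\nu=\tfrac12P+\tfrac12\int Q_\theta\,\nu(d\theta).$$

**Theorem 1 (A fixed mixture of black-box samplers).** *Suppose that Assumptions 1 and 2 hold and that $\rho=R/\sigma\ge1$.*

*(i) For every prior $\mu$ on $\Theta$, there is a $\nu$, depending only on $\mu,d,R,\sigma$, such that*
$$\int V(Q^\nu,\theta)\,\mu(d\theta)\le C\kappa^2\sigma^2\,\Gamma(d,\rho).$$

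*(ii) There is a $\nu$ such that*
$$\sup_{\theta\in\Theta}V(Q^\nu,\theta)\le C\kappa^2\sigma^2\,\Gamma(d,\rho).$$

The measure in (i) is explicit. It combines $\mu$ with uniform distributions on a ball or on spheres, and with the laws of signed sums of draws from $\mu$. Part (ii) is an existence statement, and its mixing measure may depend on $F$, $P$ and the black box.

### 4.2. Lower Bound

The next theorem shows that Theorem 1(ii) has the correct order, even for smooth gradient fields and even if the fixed sampler is unrestricted.

**Theorem 2 (Lower bound for every fixed sampler).** *For every $d\ge1$ and $R\ge\sigma>0$, there are a distribution $P$, smooth convex functions $H(x,\cdot)$, and a black box with likelihood ratios at most $2$, such that the following hold.*

*(i) The field $F=\nabla H$ has mean $f(\theta)=\theta$, and Assumptions 1 and 2 hold with $L=\kappa=1$. In particular, $V(Q_\theta,\theta)\le\sigma^2$ for every $\theta$.*

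*(ii) Every sampler $Q$ satisfies*
$$\sup_{\theta\in\Theta}V(Q,\theta)\ge c_0\,\sigma^2\,\Gamma(d,R/\sigma).$$

In these examples, the two sides of (3) differ by a factor of at least $c_0\Gamma(d,\rho)$ for every class $\mathcal Q$ that contains the black-box samplers.

## 5. Examples

By scaling, we take $R=1$ and $\sigma=1/\rho\le1$. Both constructions add a random perturbation $g$ to a quadratic loss. The following lemma lists what the perturbation must satisfy.

**Lemma 1.** *Let $g(x,\cdot)$ be smooth and vanish outside a fixed ball, with derivatives up to order three bounded uniformly in $x$. Suppose that, for all $x$ and $\theta$,*
$$\nabla^2g(x,\theta)\succeq-I,\qquad \mathbb E\nabla^2g(X,\theta)\preceq I,\qquad \mathbb E|\nabla g(X,\theta)|\le\sigma/2.\tag{5}$$
*Suppose also that there are $y_1,\dots,y_m\in B$ and disjoint events $A_1,\dots,A_m$ such that $P(A_j)\ge1/(2m)$ and*
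$$|\nabla g(x,y_j)-\mathbb E\nabla g(X,y_j)|\ge h\qquad\text{for }x\in A_j.$$
*Then the losses and sampling densities*
$$H(x,\theta)=\frac{|\theta|^2+g(x,\theta)-\mathbb Eg(X,\theta)}2,\qquad q_\theta(x)=1+\frac{|G(x,\theta)|-\mathbb E|G(X,\theta)|}{\sigma}\tag{6}$$
*satisfy Theorem 2(i), with $H(x,\cdot)$ convex and $q_\theta\ge1/2$. Every sampler $Q$ has $\max_jV(Q,y_j)\ge h^2/(16m)$.*

### 5.1. Disjoint Bumps

The first example gives the dependence on $\rho$. Let $\chi(\theta)=\theta_1\zeta(|\theta|^2)$, where $\zeta$ is a fixed smooth function that vanishes on $[1,\infty)$ and has $\zeta(0)>0$. Scale $\zeta$ so that $\|\nabla^2\chi\|\le1$ in every dimension. Then $|\nabla\chi|\le1$ as well.

Put
$$r=\tfrac12\sigma^{1/(d+1)},\qquad m=\lceil\sigma^{-d/(d+1)}\rceil,$$
and choose $y_1,\dots,y_m\in B$ at mutual distance at least $2r$. Let $X=(K,\xi)$, where $K$ is uniform on $\{1,\dots,m\}$ and $\xi$ is an independent uniform sign. Define
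$$g(X,\theta)=\xi r^2\chi\big((\theta-y_K)/r\big).$$

**Proposition 2.** *Such points exist, and Lemma 1 applies with $h^2/m\ge c_0\sigma^2\rho^{d/(d+1)}$.*

### 5.2. Nested Ridges

The second example gives the dependence on $d$. Put
$$\Lambda=\log(2d/\sigma),\qquad \tau=4\sqrt{\Lambda/d},\qquad \lambda=\tau^{-1/3},$$
$$u=\lambda^2,\qquad M=\lambda^4,\qquad m=\lceil A_0M/\sigma\rceil,$$
where $A_0\ge1$ is an absolute constant. Note that $M=u^2=\lambda/\tau$.

Choose unit vectors $y_1,\dots,y_m$ with $|\langle y_i,y_j\rangle|\le\tau$ for $i\ne j$. Let $X=(K,W)$, where $K$ is uniform on $\{1,\dots,m\}$ and $W$ is independent and uniform on the unit sphere.

Fix a smooth convex function $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi'=1$ on $[1,\infty)$, and $\psi''\le2$. With $\beta(\theta)=\sqrt{1+|\theta|^2}$, define
$$\begin{aligned}
s(\theta)&=\lambda\beta(\theta)+\lambda\psi\big(\langle W,\theta\rangle/\tau+3-\beta(\theta)\big),\\
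\varphi(\theta)&=10u\big(2\langle y_K,\theta\rangle-1\big)+s(\theta)-|\theta|^2/2,\\
g(X,\theta)&=u\,\psi\big(\varphi(\theta)/u\big).
\end{aligned}\tag{7}$$

**Proposition 3.** *There are absolute constants $A_0$ and $D_0\ge1$ such that, whenever $d/\Lambda\ge D_0$, these vectors exist and Lemma 1 applies with $h^2/m\ge c_0\sigma^2\rho\,(d/\Lambda)^{2/3}$.*

The outer ridge in (7) selects the index $K$, and the inner ridge adds a steep slope in the direction $W$. Fix $\theta$ and discard a rare set of directions $W$. If $\theta$ is near the unit ball, only boundedly many indices are active, each with gradient at most of order $M$. If $\theta$ is farther away, up to order $u$ indices are active, but the inner ridge is off and each gradient is at most of order $u$. Since $M=u^2$, the mean size of the noise is at most of order $M/m$ everywhere. A fixed sampler still has to divide its mass among all $m$ indices.

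### 5.3. The Role of the Assumptions

The Cauchy–Schwarz argument in the proof of Lemma 1 also shows why we need restrictions of this kind.

*Monotonicity.* Take $d=R=\sigma=1$ and $m$ disjoint bumps of radius $r=1/(2m)$. Let
$$F(X,\theta)=\theta+\tfrac12\xi m\,\chi'\big((\theta-y_K)/r\big).$$
Then $\mathbb E|G|\le1/2$, so the densities in (6) satisfy Assumption 2. Every fixed sampler has worst-case variance at least $c_0m$, and $m$ is arbitrary.

*Bounds outside $\Theta$.* For large $d$, the cap bound in Appendix B.3 gives $m=\lfloor e^{d/256}\rfloor$ unit vectors with mutual inner products at most $1/8$. Let
$$F(X,\theta)=\theta+m\,\psi\big(4\langle y_K,\theta\rangle-3\big)y_K.$$
This field is monotone, and at most one index is active at each point of $B$. Hence $I\preceq J\preceq5I$ and $\mathbb E|G|\le2$ on $B$. Yet every fixed sampler has worst-case variance at least $c_0m$. If the Lipschitz and variance bounds are imposed only on $\Theta$, the gap can therefore be exponential in $d$.

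*Weighting the residual.* If the weights multiply $F$ alone, a positive scalar $F$ has a zero-variance sampler at each root. Typically no single sampler has zero variance at all roots, so the ratio in (3) can be infinite. Our high-dimensional lower bound persists under that convention. Take $\sigma=1$ in Section 5.2 and allow all samplers. The left side of (3) is at most $\sup_B(\mathbb E|F|)^2\le4$, while the right side is at least $c_0M-1$.

## 6. Conclusion

Under Assumptions 1 and 2, with bounded $\kappa$ and $R\ge\sigma$, the largest variance cost of using one sampler for all roots has the order in (1). Mixtures of the black-box samplers and the original distribution achieve this order, and smooth convex programs require it.

We have not determined the sharp dependence on $\kappa$, which is large in extreme quantile problems, or the sharp order for $R<\sigma$. In dimension greater than one, our upper bound concerns the trace of the covariance. It does not cover black boxes designed only for one scalar function of the root.

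## Appendix A. Proofs of the Upper Bounds

### A.1. Proof of Proposition 1

Write $\Phi(\theta)=\theta+G(\theta)$. We treat two ranges of $\sigma$. In each, we define $\nu$ without reference to $G$, and we may then assume $v<\infty$.

**Case 1: $\sigma\le8^{-(d+1)}$.** Let $\nu$ be the average of $\mu$ and the uniform distribution on $2B$. Let $v_0\le2v$ be the mean of $|G|$ on $2B$.

Fix $y\in B$ with $h=|G(y)|>0$. Put $e=G(y)/h$ and $r=\min(h/4,1)$. Every $w\in\frac{3r}4e+\frac r4B$ satisfies $|w|\le r$ and $\langle e,w\rangle\ge r/2$. Monotonicity of $\Phi$ gives
$$|G(y+w)|\ge\frac{\langle G(y),w\rangle-|w|^2}{|w|}\ge\frac h2-r\ge\frac h4.$$
Thus $v_0\ge(h/4)(r/8)^d$.

If $h\le4$, it follows that
$$h\le32v_0^{1/(d+1)}\le32\sigma^{1/(d+1)}(1+v_0/\sigma).$$
If $h>4$, it follows that $h\le4\cdot8^dv_0\le4\sigma^{-d/(d+1)}v_0$. Hence
$$\sup_B|G|\le32\,\sigma^{-d/(d+1)}(\sigma+2v).$$
Multiplying by $\int|G|\,d\mu\le2v$ proves (4). The logarithmic moment bound is immediate.

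**Case 2: $\sigma>8^{-(d+1)}$.** Put
$$\Lambda=\log(2d/\sigma),\qquad D=1+d/\Lambda.$$
In this range, $\Lambda\le6d$ and $D^{2/3}/\sigma\le8\Gamma(d,1/\sigma)$. It therefore suffices to construct $\nu$ such that
$$\int|G|^2\,d\mu\le CD^{2/3}av,\qquad a=1+v/\sigma.\tag{A.1}$$

*Step 1: A spherical cap.* Let $W$ be uniform on the unit sphere, and put $\delta=(30D)^{-1/2}$. We claim that
$$p:=\Pr(W_1\ge\delta)\ge c_0\sigma D^{-1/6}.\tag{A.2}$$
Write $W=\gamma/|\gamma|$ with $\gamma$ standard normal. The events
$$\gamma_1\ge\sqrt{\Lambda/12}\qquad\text{and}\qquad\sum_{i\ge2}\gamma_i^2\le2d$$
are independent. Their probabilities are at least $c_0e^{-\Lambda/12}$ and $1/2$, respectively. Together they imply $W_1\ge\sqrt{\Lambda/(30d)}\ge\delta$. Finally,
$$\sigma D^{-1/6}\le(\sigma\Lambda/d)^{1/6}=(2\Lambda e^{-\Lambda})^{1/6}\le Ce^{-\Lambda/12},$$
which proves (A.2).

*Step 2: The measure $\nu$.* For $j\ge0$, let
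$$k_j=4^j\lceil D^{1/3}\rceil,\qquad t_j=\sqrt{k_j},\qquad \omega_j=2^{j/2}.$$
Take independent $Y_i\sim\mu$ and independent uniform signs $\varepsilon_i$, and set
$$S_j=2\sum_{i=1}^{k_j}\varepsilon_iY_i,\qquad Z_j=2\sum_{i=1}^{k_j-1}\varepsilon_iY_i.$$
Let $\nu_j$ be the average of the laws of $t_jW$, $S_j$ and $2Z_j$. Define
$$\nu=\frac12\mu+\frac{1-2^{-1/2}}2\sum_{j\ge0}\omega_j^{-1}\nu_j.$$
The measure $\nu_j$ is supported on $4k_jB$, and $D\le3d$. This gives the logarithmic moment bound. For an absolute constant $C_1$, we also have
$$\max\big\{\mathbb E|G(t_jW)|,\ \mathbb E|G(S_j)|,\ \mathbb E|G(2Z_j)|\big\}\le C_1\omega_jv.\tag{A.3}$$

*Step 3: A large value forces a large radial component.* We show that, for all $y\in B$ and $j\ge0$,
$$\delta t_j|\Phi(y)|\le\langle\Phi(y),y\rangle+Ca\omega_jk_j.\tag{A.4}$$
Assume $\Phi(y)\ne0$, since otherwise this is trivial. On the sphere of radius $t_j$, the cap
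$$\{z:\langle\Phi(y),z\rangle\ge\delta t_j|\Phi(y)|\}$$
has probability $p$. By (A.2), (A.3) and $t_j\ge D^{1/6}$, it contains a point $z$ with
$$|G(z)|\le C_1\omega_jv/p\le Ca\omega_jt_j.$$
Monotonicity now gives
$$\langle\Phi(y),z-y\rangle\le\langle\Phi(z),z-y\rangle\le2t_j\big(t_j+|G(z)|\big)\le Ca\omega_jk_j.$$
This proves (A.4).

*Step 4: Large radial components are rare.* For a large absolute constant $A$, define
$$b_j=Aa\omega_jk_j,\qquad E_j=\{y\in B:\langle\Phi(y),y\rangle>b_j\},\qquad \pi_j=\mu(E_j).$$
We claim that
$$\pi_j\le\frac{Cv}{ak_j^2}.\tag{A.5}$$

For any $y$ and $z$, compare the point $2y+z$ first with $y$ and then with $2z$. Monotonicity yields
$$\begin{aligned}
\langle\Phi(2y+z),y+z\rangle&\ge\langle\Phi(y),y+z\rangle,\\
\langle\Phi(2y+z),2y-z\rangle&\ge\langle\Phi(2z),2y-z\rangle.
\end{aligned}$$
Adding these inequalities gives, for $y\in B$,
$$3|\Phi(2y+z)|\ge\langle\Phi(y),y\rangle+\langle\Phi(y),z\rangle-|\Phi(2z)|(2+|z|).\tag{A.6}$$

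Call $z$ *regular* if $|z|\le6t_j$ and $|G(2z)|\le8C_1\omega_jv$. Since $\mathbb E|Z_j|^2\le4k_j$, Markov's inequality and (A.3) show that $Z_j$ is regular with probability at least $3/4$.

For regular $z$, the last product in (A.6) is at most $Ca\omega_jk_j$, because $v\le a$. We also have $|2y+z|\le8t_j$. Hence, if $A$ is large enough,
$$y\in E_j,\quad z\text{ regular},\quad\langle\Phi(y),z\rangle\ge0\quad\Longrightarrow\quad|G(2y+z)|\ge b_j/4.\tag{A.7}$$

Let $N$ count the indices $i\le k_j$ for which $\varepsilon_i=1$ and the pair
$$(y,z)=(Y_i,\ S_j-2\varepsilon_iY_i)$$
satisfies the three conditions in (A.7). The second entry is symmetric, has the law of $Z_j$, and is independent of $(Y_i,\varepsilon_i)$. Therefore
$$\mathbb EN\ge k_j\pi_j\cdot\tfrac12\cdot\big(\tfrac12-\tfrac14\big)=k_j\pi_j/8.$$
Also, $N$ is at most the number of $Y_i$ in $E_j$, so $\mathbb EN^2\le k_j\pi_j+(k_j\pi_j)^2$. The Cauchy–Schwarz inequality gives
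$$\Pr(N\ge1)\ge\min(1,k_j\pi_j)/128.$$

If $N\ge1$, then $|G(S_j)|\ge b_j/4$. By (A.3),
$$b_j\min(1,k_j\pi_j)\le512C_1\omega_jv.$$
Choose $A\ge512C_1$. Since $a>v$, the minimum cannot equal $1$. This proves (A.5).

*Step 5: Summation.* The sets $E_j$ decrease to the empty set. By (A.4),
$$|G(y)|\le Ca\omega_jt_j/\delta\qquad\text{for }y\in B\setminus E_j.$$
On $B\setminus E_0$, apply this bound to one factor of $|G|^2$ and use $\int|G|\,d\mu\le2v$. On $E_j\setminus E_{j+1}$, apply it with index $j+1$ to both factors and use (A.5). We obtain
$$\int|G|^2\,d\mu\le Cav\left(\frac{t_0}{\delta}+\frac1{\delta^2}\sum_{j\ge0}\frac{\omega_j^2}{k_j}\right)\le Cav\left(\sqrt{Dk_0}+\frac D{k_0}\right)\le CavD^{2/3}.$$
This is (A.1). $\square$

### A.2. Proof of Theorem 1

Replace $F(x,\theta)$ by $F(x,R\theta)/(LR)$. This divides $V$ by $R^2$, so we may assume $L=R=1$ and $\sigma=1/\rho$. The map
$$\theta+G(x,\theta)=F(x,\theta)+\big(\theta-f(\theta)\big)$$
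is then a sum of two monotone maps. The densities $q_\theta$ are continuous in $L^1(P)$, and we take a jointly measurable version.

For a mixing measure $\nu$, define
$$\bar q_\nu=\int q_\theta\,\nu(d\theta),\qquad\Psi_y(\nu)=\mathbb E\left[\frac{|G(X,y)|^2}{1+\bar q_\nu(X)}\right].$$
The density of $Q^\nu$ is at least $(1+\bar q_\nu)/2$. Hence $V(Q^\nu,y)\le2\kappa^2\Psi_y(\nu)$ for $y\in B$.

*Part (i).* Take $\nu$ from Proposition 1, and let $v(x)=\int|G(x,\theta)|\,\nu(d\theta)$. Assumption 2 and the Cauchy–Schwarz inequality give $\mathbb Ev(X)\le\sigma$. They also give, almost surely,
$$v(X)^2\le\bar q_\nu(X)\int\frac{|G(X,\theta)|^2}{q_\theta(X)}\,\nu(d\theta).$$
Thus $\mathbb E[v(X)^2/(1+\bar q_\nu(X))]\le\sigma^2$. Apply (4) to each $G(x,\cdot)$, divide by $1+\bar q_\nu(x)$, and integrate. The result is
$$\int\Psi_y(\nu)\,\mu(dy)\le b:=C\sigma^2\Gamma(d,\rho).\tag{A.8}$$

*Part (ii).* Let $\mathcal N$ be the set of probability measures satisfying $\int\log(1+|\theta|)\,d\nu\le C_d$. This set is convex and weakly compact, and each $\Psi_y$ is convex on it.

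Each $\Psi_y$ is also lower semicontinuous. Indeed, suppose that $\nu_n\to\nu$ weakly. The map $\theta\mapsto q_\theta$ is bounded and continuous into $L^1(P)$, so Skorokhod's representation gives $\bar q_{\nu_n}\to\bar q_\nu$ in $L^1(P)$. Fatou's lemma then applies along almost surely convergent subsequences.

Fix a nonempty finite set $T\subset B$, and consider the convex set
$$U=\{z\in\mathbb R^T:\text{ for some }\nu\in\mathcal N,\ z_y\ge\Psi_y(\nu)\text{ for all }y\in T\}.$$
It is nonempty, by (A.8) applied to the uniform distribution on $T$.

Suppose that $U$ is disjoint from $(-\infty,3b)^T$. Separation gives a probability vector $\mu$ with $\sum_y\mu_yz_y\ge3b$ on $U$. Apply (A.8) to the average of $\mu$ and the uniform distribution on $T$. The resulting $\nu\in\mathcal N$ has $\Psi_y(\nu)<\infty$ for all $y\in T$, and $\sum_y\mu_y\Psi_y(\nu)\le2b$. This is a contradiction.

The compact sets $\{\nu\in\mathcal N:\Psi_y(\nu)\le3b\}$, for $y\in B$, therefore have the finite intersection property. Any $\nu$ in their intersection proves (ii). $\square$

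## Appendix B. Proofs of the Lower Bounds

### B.1. Proof of Lemma 1

The first two conditions in (5) give $\nabla^2H\succeq0$. Clearly $f(\theta)=\theta$ and
$$G=\tfrac12(\nabla g-\mathbb E\nabla g).$$
Hence $\mathbb E|G|\le\sigma/2$. The function $q_\theta$ in (6) has mean one and satisfies $q_\theta\ge1/2+|G|/\sigma$. It follows that
$$V(Q_\theta,\theta)\le\sigma\,\mathbb E|G|\le\sigma^2.$$
The bounds on the derivatives of $g$ give continuity in total variation.

For any sampler $Q$, some $j$ has $Q(A_j)\le1/m$. If $V(Q,y_j)$ is finite, the Cauchy–Schwarz inequality gives
$$\Big(\frac h{4m}\Big)^2\le\big(\mathbb E[|G(X,y_j)|\mathbf 1_{A_j}]\big)^2\le V(Q,y_j)\,Q(A_j).$$
Thus $V(Q,y_j)\ge h^2/(16m)$. $\square$

**Remark.** The adaptive version of (2), which draws $X_{n+1}$ from $Q_{\hat\theta_n}$, does attain $V(Q_{\theta^*},\theta^*)$ in these examples. The sample equation is the stationarity condition of a coercive convex function, and it reads
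$$\hat\theta_n-\theta^*=-\frac{\sum_i\ell_iG(X_i,\hat\theta_n)}{\sum_i\ell_i}.$$
The terms $\ell_iG(X_i,\cdot)$ and their Jacobians are bounded martingale differences, uniformly Lipschitz and supported in a fixed ball. Their averages therefore tend to zero uniformly, almost surely, while the average weight tends to one. Hence $\hat\theta_n\to\theta^*$ and
$$\sqrt n(\hat\theta_n-\theta^*)=-n^{-1/2}\sum_i\ell_iG(X_i,\theta^*)+o_P(1).$$
The martingale central limit theorem and the continuity of $q_\theta$ give the claim.

### B.2. Proof of Proposition 2

Balls of radius $2r$ around a maximal $2r$-separated subset of $B$ cover $B$. Such a subset therefore has at least $(2r)^{-d}=\sigma^{-d/(d+1)}$ points, which shows that the $y_j$ exist.

We have $\|\nabla^2g\|\le1$ and $\mathbb Eg=0$. At each $\theta$, at most one bump has a nonzero gradient. Hence $\mathbb E|\nabla g|\le r/m\le\sigma/2$, and (5) holds.

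Take $A_j=\{K=j\}$ and $h=r\zeta(0)$. Then
$$h^2/m\ge c_0\sigma^{(d+2)/(d+1)}=c_0\sigma^2\rho^{d/(d+1)}.\qquad\square$$

### B.3. Proof of Proposition 3

We use the standard cap bound
$$\Pr(\langle W,e\rangle\ge t)\le e^{-dt^2/2}$$
for a unit vector $e$ and $0\le t<1$ (Ball 1997, Lemma 2.2).

We fix $A_0$ at the end of Step 4. We then take $D_0$ so large that $d/\Lambda\ge D_0$ implies $\lambda\ge161$ and $\lambda^2\ge A_0$. The constants $C$ in Steps 1–4 do not depend on $A_0$.

Since $\lambda^6=\tau^{-2}\le d$, we have
$$M\le d\le e^\Lambda,\qquad m\le2A_0M/\sigma\le e^\Lambda.$$
For $m$ independent uniform unit vectors, the probability that some pair has absolute inner product above $\tau$ is at most $m^2e^{-8\Lambda}<1$. Thus the $y_j$ exist.

*Step 1: Derivatives.* The function $\psi$ satisfies $0\le\psi'\le1$ and $0\le\psi(t)\le\max(t,0)$. Also $|\nabla\beta|\le1$ and $0\preceq\nabla^2\beta\preceq I$. Write
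$$z=\langle W,\theta\rangle/\tau+3-\beta(\theta)$$
for the argument of the inner ridge. Differentiating (7) gives
$$\begin{aligned}
\nabla s&=\lambda(1-\psi'(z))\nabla\beta+M\psi'(z)W,\\
\nabla^2s&=\lambda(1-\psi'(z))\nabla^2\beta+\lambda\psi''(z)(W/\tau-\nabla\beta)(W/\tau-\nabla\beta)^\top,\\
\nabla\varphi&=20u\,y_K+\nabla s-\theta,\\
\nabla g&=\psi'(\varphi/u)\nabla\varphi,\\
\nabla^2g&=\psi'(\varphi/u)(\nabla^2s-I)+u^{-1}\psi''(\varphi/u)\nabla\varphi\nabla\varphi^\top.
\end{aligned}$$
In particular, $\nabla^2s\succeq0$ and $\nabla^2g\succeq-I$.

Since $s\le\lambda(\beta+3)+M|\theta|$, the inequality $\varphi>0$ forces $|\theta|\le CM$. Thus $g$ has the support and smoothness required by Lemma 1, and everywhere
$$|\nabla g|\le CM,\qquad\|\nabla^2g\|\le CM^2.\tag{B.1}$$

Fix $\theta$. We next prove that, for an absolute constant $C_2\ge1$,
$$\mathbb E|\nabla g|\le C_2M/m,\qquad\mathbb E\nabla^2g\preceq(C_2M/m)I.\tag{B.2}$$

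*Step 2: Exceptional directions.* Let $\mathcal E$ be the event $\langle W,\theta\rangle>\tau|\theta|/2$. The cap bound gives
$$\Pr(\mathcal E)\le e^{-2\Lambda}\le1/(mM).$$
By (B.1), this event contributes at most $CM/m$ to each bound in (B.2).

*Step 3: Active indices.* Outside $\mathcal E$, we have $z\le3-\beta/2$. Hence
$$s\le\lambda(\beta+3)\le\lambda|\theta|+4\lambda\le|\theta|^2/4+5u.$$
Consequently, $\nabla g$ and $\nabla^2g$ vanish outside $\mathcal E$ unless $K$ belongs to the deterministic set
$$T=\Big\{j:\langle y_j,\theta\rangle>\frac14+\frac{|\theta|^2}{80u}\Big\}.$$
If $T$ is nonempty, then $|\theta|\le80u$. Each $j\in T$ satisfies
$$\langle y_j,\theta\rangle^2>\max\Big\{\frac1{16},\frac{|\theta|^2}{80u}\Big\}.$$

For any set $T'$ of at most $1/\tau=\lambda^3$ indices, the absolute row sums of the Gram matrix are at most $2$. Therefore
$$\sum_{j\in T'}\langle y_j,\theta\rangle^2\le2|\theta|^2.$$
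Since $\lceil160u\rceil\le\lambda^3$, the set $T$ cannot contain $\lceil160u\rceil$ indices. We may then take $T'=T$, which gives
$$|T|\le\min\{160u,\ 32|\theta|^2\}.\tag{B.3}$$

*Step 4: The remaining contribution.* First suppose that $\beta(\theta)\ge6$. Outside $\mathcal E$, we have $z\le0$, so the inner ridge and its derivatives vanish. For $K\in T$, Step 1 gives
$$|\nabla g|\le Cu,\qquad\nabla^2g\preceq CuI.$$
By (B.3), the contribution to each bound in (B.2) is at most $Cu^2/m=CM/m$.

Now suppose that $\beta(\theta)<6$. Then $|T|\le C$, so (B.1) bounds the contribution to $\mathbb E|\nabla g|$ by $CM/m$. For a unit vector $e$, Step 1 gives
$$e^\top\nabla^2g\,e\le C\left(u+\Big(\frac\lambda{\tau^2}+\frac{M^2}u\Big)\langle W,e\rangle^2\right).$$
The right side is nonnegative and independent of $K$. Its mean is at most $Cu$, because $\mathbb E\langle W,e\rangle^2=1/d\le\tau^2$ and $M^2\tau^2=u$. The contribution to the mean Hessian is therefore at most $(Cu/m)I$.

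This proves (B.2). With $A_0=2C_2$, we have $C_2M/m\le\sigma/2$, so all the conditions in (5) hold.

*Step 5: Noise at the candidate roots.* Let
$$A_j=\{K=j,\ \langle W,y_j\rangle\ge0\}.$$
These events are disjoint and have probability $1/(2m)$. At $\theta=y_j$ on $A_j$, we have $z\ge3-\sqrt2>1$ and $\varphi\ge10u-1/2\ge u$. Both ridges have slope one there, and so
$$\nabla g=MW+(20u-1)y_j.$$
Since $|\mathbb E\nabla g|\le1/2$ and $M=u^2$ with $u\ge161^2$, we may take $h=M/2$. Finally, $M=(d/(16\Lambda))^{2/3}$ gives
$$\frac{h^2}m\ge\frac{M\sigma}{8A_0}\ge c_0\sigma^2\rho\,(d/\Lambda)^{2/3}.\qquad\square$$

### B.4. Proof of Theorem 2

First let $R=1$. If $d/\Lambda<D_0$, then $\Gamma(d,\rho)\le C\rho^{d/(d+1)}$, and we use Proposition 2. Otherwise $\Gamma(d,\rho)\le C\rho(d/\Lambda)^{2/3}$, and we use Proposition 3. In both cases, Lemma 1 gives the result.

For general $R$, take the example with noise level $\sigma/R$. Replace $H(x,\theta)$ by $R^2H(x,\theta/R)$ and $Q_\theta$ by $Q_{\theta/R}$. The mean gradient remains $\theta$, and all variances are multiplied by $R^2$. $\square$
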